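\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\title{An Exact Isoperimetric Inequality for Dirichlet Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the isoperimetric problem for a Dirichlet process (DP)
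$X\sim\DP(\alpha\nu)$ with a non-atomic base distribution on a compact metric
space. Among all events of a given probability, an event of the form
$\{X(S)\le x\}$ has the least probable neighborhood of a given radius.
Neighborhoods may be defined by the Kullback--Leibler (KL) divergence, the
Hellinger distance, or any R\'enyi divergence of order in $(0,1]$. The
resulting inequality involves only Beta distributions. It holds for every
$\alpha>0$ and every base distribution, and it extends without loss to any
finite number of independent DPs, with $\alpha$ the smallest of their scales
$\alpha_j$. We also prove that independent DPs lie within divergence $r$ of any
event of probability at least $1/2$, except with probability at most $e^{-r}/2$,
when divergence is measured by $\sum_j(\alpha_j-1)_+\KL$. This gives
non-asymptotic confidence bounds for nonlinear functionals, with no convexity
assumption and no dimension term. The proofs combine localization in logit
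coordinates with a comparison principle for cumulant generating functions.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Dirichlet process (DP) of Ferguson \cite{ferguson} is the basic prior on
probability measures. By conjugacy it also describes posterior uncertainty, and
families of independent DPs arise whenever several distributions are learned at
once, as in bandit problems and reinforcement learning. We first fix notation.
Let $\Omega$ be a compact metric space, and let $\cM_1(\Omega)$ be the set of its
Borel probability measures with the weak topology. For $\alpha>0$ and
$\nu\in\cM_1(\Omega)$, we write $X\sim\DP(\alpha\nu)$ if
$(X(S_1),\dots,X(S_k))$ is Dirichlet with parameters
$(\alpha\nu(S_1),\dots,\alpha\nu(S_k))$ for each finite Borel partition of
$\Omega$. Throughout the paper,
\[
X=(X_1,\dots,X_m),\qquad X_j\sim\DP(\alpha_j\nu_j)\ \text{independent},\qquad
\alpha\triangleq\min_j\alpha_j ,
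\]
and $\P$ is the (completed) law of $X$ on $\cX\triangleq\cM_1(\Omega)^m$.

As its scale grows, a DP obeys a large deviation principle (LDP) whose rate
function is the reversed Kullback--Leibler divergence $\KL(\nu\|\cdot)$
\cite{ganesh}. This describes general events, but only in the limit. At a fixed
scale, the sharp results concern linear functionals $\int f\,dX$. They include
sub-Gaussian bounds \cite{marchal}, two-sided Gaussian comparisons
\cite{belomestny} and perturbed KL bounds \cite{perrault1,perrault2}. Our
starting point is the work of Perrault, Belomestny, M\'enard, Moulines, Naumov,
Tiapkin and Valko \cite{source}. They showed that the limit in Varadhan's lemma
bounds the cumulant generating function (CGF) of a linear functional at every
scale. They deduced that the supremum of a linear functional over the region
\begin{equation}\label{eq:region}
\Big\{\mu\in\cX:\ \sum_j\alpha_j\KL(\nu_j\|\mu_j)\le\log(1/\delta)\Big\}
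\end{equation}
bounds its value at $X$ with probability $1-\delta$. The radius depends neither
on $m$ nor on $\Omega$.

Many quantities of interest are not linear, for instance the optimal value of a
decision problem. For these, the usual tools of concentration of measure are only
partly available. Stannat \cite{stannat} proved that the DP satisfies a
Poincar\'e inequality for the Fleming--Viot form, and that the log-Sobolev
inequality fails when the base distribution has infinite support; see
\cite{last} for recent variance inequalities. Dirichlet distributions are
log-concave in natural coordinates \cite{diaconis}, so the Bregman-cost
inequalities of Bobkov and Ledoux \cite{bobkovledoux,cordero} apply to them.
Such inequalities give concentration bounds, but they do not determine the least
concentrated events. For Gaussian measures this last question is answered by the
theorem of Sudakov--Tsirel'son and Borell \cite{sudakov,borell}: half-spaces have
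the smallest neighborhoods.

Our objective is the corresponding theorem for DPs, with neighborhoods defined by
the divergence in \eqref{eq:region} or by its R\'enyi analogues of order at most
one. Theorem~\ref{th:iso} bounds the probability of the neighborhood of any Borel
set from below by a one-dimensional quantity, computed from the laws
$\mathrm{Beta}(a,\alpha-a)$. If a process of smallest scale has a non-atomic base
distribution, the bound is attained, for every probability and every radius, by
an event $\{X_j(S)\le x\}$. To our knowledge, no exact isoperimetric inequality
was previously known for the DP. Our second result, Theorem~\ref{th:conc}, is an
explicit bound adapted to unequal scales. For every Borel set $A$ with
$\P(A)\ge1/2$ and every $r>0$, it gives
\[
\P\Big(\inf_{\mu\in A}\sum_j(\alpha_j-1)_+\KL(\mu_j\|X_j)>r\Big)\le\tfrac12e^{-r}.
\]
Thus the exponent of the LDP is valid for arbitrary events at the price of one
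observation per process, provided that divergence is measured from a typical set.
We also show that some price has to be paid.

Section~\ref{sec:nbhd} defines the neighborhoods and computes them for
half-spaces. Section~\ref{sec:main} derives the main results from three lemmas,
which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:app} applies the
results to the optimal values computed by posterior sampling.

\section{Divergence neighborhoods}\label{sec:nbhd}

We begin with the divergences.

\begin{definition}[R\'enyi divergence]
Let $\mu,\mu'$ be probability measures with densities $g,g'$ with respect to a
measure $\lambda$. For $\tau\in(0,1)$, set
\[
D_\tau(\mu\|\mu')\triangleq-\frac1{1-\tau}\log\int g^\tau (g')^{1-\tau}\,d\lambda,
\qquad D_1(\mu\|\mu')\triangleq\KL(\mu\|\mu').
\]
We write $d_\tau(x,y)$ for the divergence between the Bernoulli laws of means $x$
and $y$, and $\kl\triangleq d_1$.
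\end{definition}

\begin{fact}[{\cite[Theorems 3, 9 and 19]{vanerven}}]\label{fact:renyi}
For $\tau\in(0,1]$, the divergence $D_\tau$ is nondecreasing in $\tau$, satisfies
the data processing inequality, and is jointly lower semicontinuous on
$\cM_1(\Omega)^2$.
\end{fact}

\begin{definition}[Neighborhoods]
For $\mu,\mu'\in\cX$, with the convention $0\cdot\infty=0$, define the costs
\[
C_\tau(\mu,\mu')\triangleq\sum_j\alpha_jD_\tau(\mu_j\|\mu_j'),\qquad
C^-(\mu,\mu')\triangleq\sum_j(\alpha_j-1)_+\KL(\mu_j\|\mu_j').
\]
If $C$ is one of these costs, $A\subset\cX$ and $r>0$, we let
\[
A^{C,r}\triangleq\{\mu'\in\cX:\ C(\mu,\mu')\le r\text{ for some }\mu\in A\}.
\]
\end{definition}

When $A$ is Borel, $A^{C,r}$ is analytic, hence $\P$-measurable. The order
$\tau=1/2$ has a metric meaning. Indeed $D_{1/2}=-2\log\cos\vartheta$, where
$\vartheta=\arccos\int\sqrt{gg'}\,d\lambda$ is, up to a constant factor, the
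Fisher--Rao distance and the intrinsic distance of the Fleming--Viot process
\cite{schied}. For $m=1$, the sets $A^{C_{1/2},r}$ are therefore the usual
neighborhoods of $A$ for this distance, or equivalently for the Hellinger
distance.

The candidate extremal sets are the \emph{half-spaces} $\{\mu:\mu_j(S)\le x\}$.
Fix $\tau\in(0,1]$ and $r>0$. On $\{0\le x\le y\le1\}$, the function
$d_\tau(x,y)$ is nonincreasing in $x$ and strictly increasing in $y$. Hence
\[
y_r(x)\triangleq\max\{y\in[x,1]:\ \alpha\, d_\tau(x,y)\le r\}
\]
is continuous and nondecreasing on $[0,1)$. For $a\in(0,\alpha)$, let $B_a$ be
the distribution function of $\mathrm{Beta}(a,\alpha-a)$. Suppose that
$\alpha_j=\alpha$ and $\nu_j(S)=a/\alpha$, and let $H=\{\mu:\mu_j(S)\le x\}$. By
data processing, $H^{C_\tau,r}\subset\{\mu:\mu_j(S)\le y_r(x)\}$, so that
\begin{equation}\label{eq:half}
\P(H)=B_a(x),\qquad \P(H^{C_\tau,r})\le B_a(y_r(x)).
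\end{equation}

\begin{definition}[Beta profile]
For $p\in(0,1)$ and $r>0$, set
\[
R_{\alpha,\tau}(p,r)\triangleq\inf_{0<a<\alpha}B_a\big(y_r(B_a^{-1}(p))\big).
\]
\end{definition}

\begin{lemma}\label{lem:attained}
The infimum defining $R_{\alpha,\tau}(p,r)$ is attained.
\end{lemma}

\begin{proof}
The function of $a$ being minimized is continuous and at most $1$. It suffices to
show that it tends to $1$ at both ends of $(0,\alpha)$. Let $x=B_a^{-1}(p)$. As
$a\to0$, the Beta law converges to $\delta_0$, while
$y_r(x)\ge y_r(0)=1-e^{-r/\alpha}>0$.

As $b=\alpha-a\to0$, the Beta integral gives $1-B_a(1-z)=(1+o(1))z^b$ uniformly
in $z\in(0,1/2]$. Thus $(1-x)^b\to1-p$, and so
\begin{equation}\label{eq:quantile}
(1-x)/b\to0 .
\end{equation}
For $y\ge x$ we have $d_\tau(x,y)\le\kl(x,y)\le-(1-x)\log(1-y)$. It follows that
$1-y_r(x)\le e^{-r/(\alpha(1-x))}$, and
$1-B_a(y_r(x))\le(1+o(1))e^{-rb/(\alpha(1-x))}\to0$.
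\end{proof}

\section{Isoperimetry through localization}\label{sec:main}

In this section we reduce statements about arbitrary events to statements about
densities on an interval. The tool is the localization lemma of Lov\'asz and
Simonovits.

\begin{fact}[{Localization lemma \cite{ls}, \cite[Theorem 2.1]{kls}}]\label{fact:loc}
Let $g_1,g_2$ be lower semicontinuous, Lebesgue integrable functions on $\R^n$
with positive integrals. There exist $\theta_0,\theta_1\in\R^n$ and an affine
function $\ell:[0,1]\to[0,\infty)$ such that
\[
\int_0^1\ell(u)^{n-1}g_i\big((1-u)\theta_0+u\theta_1\big)\,du>0,\qquad i=1,2.
\]
\end{fact}

We use it in logit coordinates, where straight lines are exponential families.
This leads to the following objects.

\begin{definition}[Needle]\label{def:needle}
For each $j\le m$, let $\xi_j,\eta_j$ be probability vectors of the same finite
length with positive entries, and suppose that $\xi_j\ne\eta_j$ for some $j$. Put
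\[
K_j(s)\triangleq\log\sum_i\xi_{ji}^{1-s}\eta_{ji}^{s},\qquad
\Phi\triangleq\sum_j\alpha_jK_j .
\]
A \emph{needle} through $(\xi,\eta)$ is a probability density $f=Le^{-\Phi}$ on a
compact interval $[s_-,s_+]$, where $s_-<0$, $s_+>1$, and $L$ is smooth, positive
and log-concave. Its \emph{end masses} are $p=\int_{s_-}^0f$ and
$q=\int_1^{s_+}f$. The costs $C_\tau(\xi,\eta)$ and $C^-(\xi,\eta)$ are defined
by the same formulas as on $\cX$.
\end{definition}

\begin{lemma}[Reduction to a needle]\label{lem:reduce}
Let $C$ be $C^-$ or $C_\tau$ with $\tau\in(0,1]$. Let $A\subset\cX$ be Borel and
$r>0$. If $0<p\le\P(A)$ and $0<q<1-\P(A^{C,r})$, then there is a needle with end
masses $p,q$ and with $C(\xi,\eta)>r$.
\end{lemma}

\begin{lemma}[Beta needles are extremal]\label{lem:beta}
Consider a needle with end masses $p,q$, and let $\tau\in(0,1]$. There exist
$a\in(0,\alpha)$ and $0<x<y<1$ such that
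\[
\alpha\, d_\tau(x,y)=C_\tau(\xi,\eta),\qquad B_a(x)\ge p,\qquad 1-B_a(y)\ge q .
\]
\end{lemma}

Both lemmas are proved in Section~\ref{sec:proofs}. Together they give our main
result.

\begin{theorem}[Isoperimetric inequality for independent DPs]\label{th:iso}
Let $\tau\in(0,1]$, $p\in(0,1)$ and $r>0$. Every Borel set $A\subset\cX$ with
$\P(A)\ge p$ satisfies
\[
\P(A^{C_\tau,r})\ge R_{\alpha,\tau}(p,r).
\]
If $\nu_j$ is non-atomic for some $j$ with $\alpha_j=\alpha$, then equality holds
for a half-space $A=\{\mu:\mu_j(S)\le x\}$ of probability $p$.
\end{theorem}

\begin{proof}
For the inequality we may assume $\P(A^{C_\tau,r})<1$. Take
$0<q<1-\P(A^{C_\tau,r})$. Lemmas~\ref{lem:reduce} and~\ref{lem:beta} provide
$a$ and $x<y$ with $\alpha d_\tau(x,y)>r$, $x\ge B_a^{-1}(p)$ and
$B_a(y)\le1-q$. Then $y\ge y_r(x)\ge y_r(B_a^{-1}(p))$, whence
$1-q\ge R_{\alpha,\tau}(p,r)$. Now let $q\uparrow1-\P(A^{C_\tau,r})$.

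For the equality, let $a$ be the minimizer given by Lemma~\ref{lem:attained}.
Since $\nu_j$ is non-atomic, some Borel set $S$ has $\nu_j(S)=a/\alpha$. Apply
\eqref{eq:half} with $x=B_a^{-1}(p)$.
\end{proof}

\begin{remark}
The profile depends neither on $m$ nor on $\Omega$. For independent copies of a
DP with non-atomic base distribution, an extremal event can be chosen to involve
a single copy. Gaussian measures have the same property, and so do certain
product measures under uniform enlargement (see \cite{barthehuou}). Unlike in the
Gaussian case, the model is a family of laws, and the minimizing $a$ is allowed
to depend on $(p,r,\tau)$. Families of one-dimensional models also appear in
Milman's isoperimetric inequalities \cite{milman}. The use of localization to
obtain an exact Gaussian comparison is due to Bobkov \cite{bobkov}.
\end{remark}

Theorem~\ref{th:iso} is governed by the smallest scale. The next lemma, also
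proved in Section~\ref{sec:proofs}, lets each process keep its own.

\begin{lemma}[Tail of a needle beyond its median]\label{lem:median}
If a needle has end masses $p\ge1/2$ and $q$, then
$q\le(1-p)\exp(-C^-(\xi,\eta))$.
\end{lemma}

\begin{theorem}[Concentration at the cost of one observation]\label{th:conc}
For every Borel set $A\subset\cX$ with $\P(A)\ge1/2$ and every $r>0$,
\[
\P\big(X\notin A^{C^-,r}\big)\le(1-\P(A))\,e^{-r}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce} with $p=\P(A)$ and Lemma~\ref{lem:median}, every $q$
with $0<q<1-\P(A^{C^-,r})$ satisfies $q\le(1-\P(A))e^{-r}$.
\end{proof}

\begin{remark}
Theorem~\ref{th:conc} is a non-asymptotic form of the upper bound in the LDP of
\cite{ganesh}. Let $m=1$, let $A'$ be closed, and let $A$ be a closed weak
neighborhood of $\nu_1$. For large $\alpha$ we have $\P(A)\ge1/2$, and therefore
$\P(A')\le\exp(-(\alpha-1)\inf_{A\times A'}\KL)$. As $A$ shrinks to $\{\nu_1\}$,
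the infimum tends to $\inf_{A'}\KL(\nu_1\|\cdot)$ by compactness and
Fact~\ref{fact:renyi}. At a fixed scale one cannot replace $A$ by $\{\nu_1\}$:
the DP is discrete, so $\KL(\nu_1\|X_1)=\infty$ almost surely if $\nu_1$ is
non-atomic.
\end{remark}

For nonlinear functionals we therefore center the region \eqref{eq:region} at a
draw of the process.

\begin{corollary}[Confidence bounds for arbitrary functionals]\label{cor:region}
Let $F:\cX\to\R$ be bounded and Borel, and let $\delta\in(0,1/2)$. Define
\[
F_\delta(\mu)\triangleq\sup\Big\{F(\mu'):C^-(\mu,\mu')\le\log\tfrac1{2\delta}\Big\},
\qquad
F^*(\mu)\triangleq\sup_{\mu'\in\cX}\big(F(\mu')-C^-(\mu,\mu')\big).
\]
If $M_\delta$ is a median of $F_\delta(X)$, then $\P(F(X)>M_\delta)\le\delta$. If
$M^*$ is a median of $F^*(X)$, then for all $r>0$ and $\lambda\in[0,1)$,
\[
\P\big(F(X)>M^*+r\big)\le\tfrac12e^{-r},\qquad
\log\E\, e^{\lambda F(X)}\le\lambda M^*+\log\frac{2-\lambda}{2-2\lambda}.
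\]
\end{corollary}

\begin{proof}
The strict superlevel sets of $F_\delta$ and $F^*$ are analytic, so both
functions are $\P$-measurable. Let $A$ be a Borel subset of
$\{F_\delta\le M_\delta\}$ with $\P(A)\ge1/2$, and let $r=\log\frac1{2\delta}$.
Then $F\le M_\delta$ on $A^{C^-,r}$, and Theorem~\ref{th:conc} applies.
Similarly, if $A\subset\{F^*\le M^*\}$, then $F\le M^*+r$ on $A^{C^-,r}$ for
every $r>0$. Integrating the resulting tail bound gives
$\E e^{\lambda(F(X)-M^*)}\le1+\frac12\int_0^\infty\lambda e^{(\lambda-1)r}dr$.
\end{proof}

The weights $\alpha_j-1$ cannot be replaced by $\alpha_j$, even at the cost of a
constant factor in front of the exponential. Theorem~\ref{th:iso} determines the
exact loss.

\begin{corollary}[Optimal exponent]\label{cor:exponent}
Let $x_a\triangleq B_a^{-1}(1/2)$ and
$c_\alpha\triangleq\inf_{0<a<\alpha}\frac{1-a/\alpha}{1-x_a}$. Then
$\max(\frac12,1-\frac1\alpha)\le c_\alpha<1$. For every Borel set $A$ with
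$\P(A)\ge1/2$ and every $r>0$,
\[
\P\big(X\notin A^{C_1,r}\big)\le(1-\P(A))\,e^{-c_\alpha r}.
\]
If $\nu_j$ is non-atomic for some $j$ with $\alpha_j=\alpha$, then no bound
$\kappa e^{-cr}$ with $c>c_\alpha$ and $\kappa<\infty$ holds for all such $A$
and $r$.
\end{corollary}

\begin{proof}
Let $b=\alpha-a$ and $Y\sim\mathrm{Beta}(a,b)$. We have
\begin{equation}\label{eq:slope}
\lim_{y\uparrow1}\frac{-\log(1-B_a(y))}{\kl(x_a,y)}=\frac b{1-x_a}.
\end{equation}
Together with \eqref{eq:half} at $x=x_a$, this proves the last assertion. If
$\alpha>1$, Theorem~\ref{th:conc} for a DP on two points gives
$1-B_a(y)\le e^{-(\alpha-1)\kl(x_a,y)}$ for $y>x_a$. Hence \eqref{eq:slope} yields
\begin{equation}\label{eq:med}
b/(1-x_a)\ge\alpha-1,
\end{equation}
which is trivial if $\alpha\le1$. Thus $c_\alpha\ge1-1/\alpha$. Markov's
inequality for $1-Y$ gives $c_\alpha\ge1/2$. By \eqref{eq:quantile} and symmetry,
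$x_a/a\to0$ as $a\to0$, so $c_\alpha<1$.

By Theorem~\ref{th:iso}, it remains to prove that for $x_a\le x\le y<1$,
\begin{equation}\label{eq:betatail}
1-B_a(y)\le(1-B_a(x))\exp\Big(-\frac b{1-x}\,\kl(x,y)\Big).
\end{equation}
Differentiation shows that $y(1-y)B_a'(y)=\int_y^1(\alpha z-a)B_a'(z)\,dz$. Hence
\[
\frac{y(1-y)B_a'(y)}{1-B_a(y)}=b-\alpha(1-y)\varrho(y),\qquad
\varrho(y)\triangleq\E\Big[\frac{1-Y}{1-y}\,\Big|\,Y>y\Big].
\]
Here $\varrho(y)$ is the mean of the density proportional to
$w^{b-1}(1-(1-y)w)^{a-1}$ on $(0,1)$. If $a\le1$, the ratio of this density to
the one with $y=0$ is nonincreasing in $w$, so
$\varrho(y)\le\varrho(0)=b/\alpha$. If $a>1$, its ratio to $w^{b-1}$ is
nonincreasing, so $\varrho(y)\le b/(b+1)$; moreover \eqref{eq:med} gives
$1-x\le b/(\alpha-1)\le(b+1)/\alpha$. In both cases
$\alpha\varrho(y)\le b/(1-x)$, and therefore
\[
\frac{B_a'(y)}{1-B_a(y)}\ge\frac b{1-x}\cdot\frac{y-x}{y(1-y)}
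=\frac b{1-x}\,\partial_y\kl(x,y).
\]
Integrating from $x$ to $y$ proves \eqref{eq:betatail}.
\end{proof}

\section{Localization and comparison of needles}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $A'=\cX\setminus A^{C,r}$ and $\gamma=1-p-q>0$, so that $C>r$ on $A\times A'$.
Fix $q_1\in(q,\P(A'))$. Since $0<1-p-q_1<\gamma$, we can choose $p_1\in(0,p)$ so
close to $p$ that
\begin{equation}\label{eq:slack}
\frac{p_1}{1-p_1-q_1}>\frac p\gamma,\qquad \frac{q_1}{1-p_1-q_1}>\frac q\gamma .
\end{equation}

\emph{Step 1: finite dimension.} By inner regularity, replace $A,A'$ by compact
subsets with $\P(A)>p_1$ and $\P(A')>q_1$. Let $\pi_k:\Omega\to\Omega$ be a Borel
map with finite range that moves each point by at most $1/k$. It acts on $\cX$ by
pushing each coordinate forward. For all large $k$,
\[
C(\pi_k\mu,\pi_k\mu')>r\qquad\text{for all }(\mu,\mu')\in A\times A'.
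\]
Otherwise, there would be violating pairs for infinitely many $k$, and a
subsequence would converge to some $(\mu,\mu')\in A\times A'$. Their images under
$\pi_k$ would have the same limit, and lower semicontinuity would give
$C(\mu,\mu')\le r$. Fix such a large $k$.

Each $\pi_kX_j$ is a Dirichlet vector indexed by the atoms of $\pi_k\nu_j$, with
positive parameters $a_{ji}$ such that $\sum_ia_{ji}=\alpha_j$. So $\pi_kX$ lies
almost surely in a product $\Sigma$ of relatively open simplices, and $C$ is
continuous on $\Sigma^2$. The analytic sets $\pi_k(A)\cap\Sigma$ and
$\pi_k(A')\cap\Sigma$ contain compact sets whose probabilities under the law of
$\pi_kX$ exceed $p_1$ and $q_1$. Enlarge these to open sets $O,O'$ with compact
closures in $\Sigma$, such that $C>r$ on $\overline O\times\overline{O'}$. In
particular, the closures are disjoint.

\emph{Step 2: one segment.} Identify $\Sigma$ with $\R^n$ through the coordinates
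$\log(\mu_{ji}/\mu_{j1})$, $i\ge2$. In these coordinates $\pi_kX$ has a
continuous density $h\propto\prod_{j,i}\mu_{ji}^{a_{ji}}$. Apply
Fact~\ref{fact:loc} to $(\mathbf 1_O-p_1)h$ and $(\mathbf 1_{O'}-q_1)h$. We obtain
a segment and a probability measure $Q$ on it, with density proportional to
$\ell^{n-1}h$, such that
\[
p_2\triangleq Q(\overline O)>p_1,\qquad q_2\triangleq Q(\overline{O'})>q_1 .
\]
The segment meets two disjoint sets, so it is not a point. The density of $Q$ is
positive in its interior.

\emph{Step 3: one gap.} A \emph{gap} is an open subinterval $J$ of the segment
that is disjoint from $\overline O\cup\overline{O'}$ and has one endpoint in each
of the two sets. Distinct gaps are disjoint, so
$\sum_JQ(J)\le\gamma_2\triangleq1-p_2-q_2$. Let $p_J$ be the $Q$-mass of the part
of $\overline O$ that lies on the same side of $J$ as its endpoint in
$\overline O$. Define $q_J$ in the same way for $\overline{O'}$.

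When moving from a point of $\overline O$ to a point of $\overline{O'}$, one
crosses some gap from its $\overline O$ end to its $\overline{O'}$ end: take the
first visit to $\overline{O'}$ and the last visit to $\overline O$ before it.
Integrating over both points gives $\sum_Jp_Jq_J\ge p_2q_2$. So some gap satisfies
$p_Jq_J/(p_2q_2)\ge Q(J)/\gamma_2$. Since $p_J\le p_2$ and $q_J\le q_2$, we obtain
from \eqref{eq:slack} that
\begin{equation}\label{eq:gap}
\frac{p_J}{Q(J)}\ge\frac{p_2}{\gamma_2}>\frac p\gamma,\qquad
\frac{q_J}{Q(J)}\ge\frac{q_2}{\gamma_2}>\frac q\gamma .
\end{equation}

Let $\xi\in\overline O$ and $\eta\in\overline{O'}$ be the endpoints of this gap,
so that $C(\xi,\eta)>r$. Parametrize the line affinely, with $\xi$ at $s=0$ and
$\eta$ at $s=1$. Its points are
$\mu_{ji}(s)=\xi_{ji}^{1-s}\eta_{ji}^se^{-K_j(s)}$. Thus $h$ equals $e^{-\Phi}$
times the exponential of an affine function, and $Q$ has density $Le^{-\Phi}$
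with $L$ log-concave, and smooth and positive in the interior of the segment. By
\eqref{eq:gap}, there are interior points $s_-<0$ and $s_+>1$ with
$Q([s_-,0])=Q(J)p/\gamma$ and $Q([1,s_+])=Q(J)q/\gamma$. Conditioning $Q$ on
$[s_-,s_+]$ gives the needle.
\end{proof}

The two remaining proofs use Propositions~\ref{prop:curv} and~\ref{prop:interp},
which are stated and proved at the end of this section. Note that
$K_j(0)=K_j(1)=0$ and
\begin{equation}\label{eq:K}
K_j'(0)=-\KL(\xi_j\|\eta_j),\qquad K_j(t)=-t\,D_{1-t}(\xi_j\|\eta_j)\quad(0<t<1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
Since $K_j''\le\Phi''/\alpha$ for each $j$, Proposition~\ref{prop:curv} gives
$\Phi''>0$ and $(\log\Phi'')''\ge-2\Phi''/\alpha$. Apply
Proposition~\ref{prop:interp} with $t=1-\tau$ to obtain $x<y$ and $W$. The
functions $W$ and $\Phi$ have the same value and slope at $t$. So \eqref{eq:K},
and the same identities for $W/\alpha$, give
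$\alpha d_\tau(x,y)=C_\tau(\xi,\eta)$.

Let $\lambda$ be the affine function that agrees with $\log L$ at $0$ and $1$. By
concavity of $\log L$ and Proposition~\ref{prop:interp},
\begin{equation}\label{eq:dom}
f\ge e^{\lambda-W}\ \text{ on }[0,1],\qquad
f\le e^{\lambda-W}\ \text{ on }[s_-,0]\cup[1,s_+].
\end{equation}
Make the change of variable $z=x^{1-s}y^se^{-W(s)/\alpha}\in(0,1)$. Then
$\log\frac z{1-z}$ is an increasing affine function of $s$, the points $s=0,1$
correspond to $z=x,y$, and $W+\alpha\log(1-z)$ is affine in $s$. Hence
$e^{\lambda-W}ds$ is proportional to $\omega_{a_0}(z)\,dz$ for some $a_0\in\R$,
where $\omega_a(z)\triangleq z^{a-1}(1-z)^{\alpha-a-1}$. For $a\in\R$, define the
possibly infinite ratios
\[
\Lambda_-(a)\triangleq\frac{\int_0^x\omega_a}{\int_x^y\omega_a},\qquad
\Lambda_+(a)\triangleq\frac{\int_y^1\omega_a}{\int_x^y\omega_a}.
\]
With $\gamma=1-p-q$, \eqref{eq:dom} gives $\Lambda_-(a_0)\ge p/\gamma$ and
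$\Lambda_+(a_0)\ge q/\gamma$.

For $a'>a$ the ratio $\omega_{a'}/\omega_a$ is increasing, so $\Lambda_-$ is
nonincreasing and $\Lambda_+$ is nondecreasing on $\R$. On $(0,\alpha)$, the
quotient $\Lambda_-/\Lambda_+$ is continuous, with limit $\infty$ at $0$ and limit
$0$ at $\alpha$. We can therefore choose $a\in(0,\alpha)$ and $\kappa>0$ with
$\Lambda_-(a)=\kappa p/\gamma$ and $\Lambda_+(a)=\kappa q/\gamma$. We have
$\kappa\ge1$, by monotonicity of $\Lambda_-$ if $a\le a_0$ and of $\Lambda_+$ if
$a\ge a_0$. Finally,
\[
B_a(x)=\frac{\kappa p}{\kappa(p+q)+\gamma}\ge p,\qquad
1-B_a(y)=\frac{\kappa q}{\kappa(p+q)+\gamma}\ge q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:median}]
We may assume $C^-(\xi,\eta)>0$. Put
\[
G(s)\triangleq\sum_{j:\,\alpha_j>1}(\alpha_j-1)\big(K_j(s)-sK_j'(0)\big),\qquad
N\triangleq fe^{G},\qquad T(s)\triangleq\int_s^{s_+}f .
\]
Then $G(0)=G'(0)=0$, and $G(1)=C^-(\xi,\eta)$ by \eqref{eq:K}.
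Proposition~\ref{prop:curv} gives $G''>0$ and
\[
(\log N)''\le-\sum_{j:\,\alpha_j>1}K_j''\le\min\Big(0,\tfrac12(\log G'')''\Big).
\]
So both $N$ and $N/\sqrt{G''}$ are log-concave on $[s_-,s_+]$.

For $s\ne0$ let $\rho\triangleq N/|G'|$, so that $f=\rho\,e^{-G}|G'|$. We claim
that $\Theta\triangleq T-\rho e^{-G}$ is nonpositive on $(0,s_+]$. The claim says
that $G'T\le f=-T'$, so $Te^G$ is nonincreasing on $[0,s_+]$. Since $T(0)=1-p$
and $T(1)=q$, this proves the lemma.

Suppose that the claim fails. As $\Theta(0+)=-\infty$ and $\Theta(s_+)<0$, the
function $\Theta$ has a positive maximum at some $\sigma\in(0,s_+)$. From
$\Theta'=-\rho'e^{-G}$ we get $(\log\rho)'(\sigma)=0$ and
$(\log\rho)''(\sigma)\ge0$. With $\zeta\triangleq G''/G'$, this means that at
$\sigma$,
\[
(\log N)'=\zeta>0,\qquad
\zeta\cdot\big((\log G'')'-\zeta\big)=\zeta'\le(\log N)''\le0 .
\]
In particular $(\log N)'-\frac12(\log G'')'\ge\zeta/2>0$ at $\sigma$. By
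log-concavity, $N$ and $N/\sqrt{G''}$ are both nondecreasing on $[s_-,\sigma]$.

We now compare the two sides of the origin level by level. For
$0<w\le G(\sigma)$, let $u_+(w)\in(0,\sigma]$ solve $G=w$, and set
$\rho_+(w)=\rho(u_+(w))$. For $0<w\le G(s_-)$, let $u_-(w)\in[s_-,0)$ solve
$G=w$, and set $\rho_-(w)=\rho(u_-(w))$; for larger $w$ set $\rho_-(w)=0$. The
function $\rho_-$ is nonincreasing, because $N$ is nondecreasing and $G$ is
convex. For $0<w'\le w\le\min(G(s_-),G(\sigma))$, the two monotonicity properties
give
\[
\frac{G''(u_+(w'))}{G''(u_-(w'))}\le\frac{N(u_+(w'))^2}{N(u_-(w'))^2}
\le\frac{N(u_+(w))^2}{N(u_-(w))^2}.
\]
Since $G'(u_\pm(w))^2=2\int_0^wG''(u_\pm(w'))\,dw'$, it follows that
$\rho_-(w)\le\rho_+(w)$. This inequality is trivial when $w>G(s_-)$, so it holds
on all of $(0,G(\sigma)]$. Therefore
\[
p=\int_0^\infty\rho_-(w)e^{-w}dw
\le\int_0^{G(\sigma)}\rho_+(w)e^{-w}dw+\rho(\sigma)e^{-G(\sigma)}
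<\int_0^\sigma f+T(\sigma)=1-p ,
\]
where the strict inequality is $\Theta(\sigma)>0$. This contradicts $p\ge1/2$.
\end{proof}

The first proposition rests on Pearson's inequality between skewness and kurtosis
\cite{pearson}, which is an equality exactly for two-point laws. This is the
reason why Beta distributions are extremal.

\begin{proposition}\label{prop:curv}
Let $\Psi=\sum_{j\in\mathcal J}w_jK_j$, where $w_j>0$ for all $j\in\mathcal J$ and
$\xi_j\ne\eta_j$ for some $j\in\mathcal J$. Then, on $\R$,
\[
\Psi''>0\qquad\text{and}\qquad(\log\Psi'')''\ge-2\max_{j\in\mathcal J}K_j'' .
\]
\end{proposition}

\begin{proof}
Indices with $\xi_j=\eta_j$ have $K_j=0$ and can be discarded. For any other
index, fix $s$, draw $i$ with probability
$\xi_{ji}^{1-s}\eta_{ji}^se^{-K_j(s)}$, and let $Z$ be $\log(\eta_{ji}/\xi_{ji})$
minus its mean. At $s$ we have $K_j''=v\triangleq\E Z^2>0$, $K_j'''=\E Z^3$ and
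$K_j''''=\E Z^4-3v^2$. By the Cauchy--Schwarz inequality,
$(\E Z^3)^2=(\E[Z(Z^2-v)])^2\le v(\E Z^4-v^2)$. So $l_j\triangleq\log K_j''$
satisfies
\[
l_j''=\frac{\E Z^4-3v^2}{v}-\frac{(\E Z^3)^2}{v^2}\ge-2v=-2K_j''.
\]
The weights $\beta_j=w_jK_j''/\Psi''$ sum to one, and
\[
(\log\Psi'')''=\sum_j\beta_jl_j''+\sum_j\beta_j(l_j')^2-\Big(\sum_j\beta_jl_j'\Big)^2
\ge\sum_j\beta_jl_j''\ge-2\max_jK_j''.\qedhere
\]
\end{proof}

The second proposition compares CGFs through their variance functions. The
comparison functions are those with a concave quadratic variance function, that
is, the binomial type in Morris's classification \cite{morris}.

\begin{proposition}\label{prop:interp}
Let $\Phi:\R\to\R$ be smooth, with $\Phi(0)=\Phi(1)=0$, $\Phi''>0$ and
$(\log\Phi'')''\ge-2\Phi''/\alpha$. For each $t\in[0,1)$ there exist $0<x<y<1$
such that
\[
W(s)\triangleq\alpha\log\big(x^{1-s}y^s+(1-x)^{1-s}(1-y)^s\big)
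\]
satisfies $W(t)=\Phi(t)$ and $W'(t)=\Phi'(t)$, with $\Phi\le W$ on $[0,1]$ and
$\Phi\ge W$ outside $[0,1]$.
\end{proposition}

\begin{proof}
Let $u\triangleq\Phi'-\Phi'(t)$, an increasing function with $u(t)=0$. Define
$\psi$ on the interval $u(\R)$ by $u'=\psi(u)$. Then $\psi'(u)=(\log\Phi'')'$ and
$\psi''(u)\,\Phi''=(\log\Phi'')''$. The hypothesis thus says that
$z\mapsto\psi(z)+z^2/\alpha$ is convex.

\emph{Construction of $W$.} For $c>0$ and $k\in\R$, let $v$ solve
\[
v'=c+kv-v^2/\alpha,\qquad v(t)=0 .
\]
The solution is defined on $\R$ and increases between the roots $z_1<0<z_2$ of
the right-hand side. We claim that $c$ and $k$ can be chosen so that
\begin{equation}\label{eq:match}
\int_t^1v=\int_t^1u,\qquad\int_0^tv=\int_0^tu,\qquad
\text{and in addition } c=\psi(0)\text{ if }t=0.
\end{equation}
The function $J_+(c,k)=\int_t^1v$ is continuous, and it is strictly increasing in
$c$ and in $k$ by comparison of solutions. It tends to $0$ as $c\to0$, by
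continuous dependence, and as $k\to-\infty$, because $z_2\le c/|k|$ for $k<0$. It
tends to $\infty$ as $c\to\infty$ or $k\to\infty$, because the time
$\int_0^Mdz/(c+kz-z^2/\alpha)$ needed to reach any fixed level $M$ tends to $0$.
In each limit the other parameter is fixed. This proves the claim for $t=0$.

For $t>0$, the function $J_-(c,k)=-\int_0^tv$ has the same properties with $k$
replaced by $-k$. The first two equations of \eqref{eq:match} therefore define
continuous curves $c=c_+(k)$ and $c=c_-(k)$ over $k\in\R$. The first is
decreasing and tends to $\infty$ as $k\to-\infty$. The second is increasing and
tends to $\infty$ as $k\to\infty$. The curves cross, which proves the claim.

Set $W(s)=\Phi(t)+\Phi'(t)(s-t)+\int_t^sv$. It has the required value and slope
at $t$, and $W(0)=W(1)=0$ by \eqref{eq:match}. Solving the differential equation
gives
\[
\int_t^sv=\alpha\log\frac{z_2e^{z_1(s-t)/\alpha}-z_1e^{z_2(s-t)/\alpha}}{z_2-z_1}.
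\]
Hence $e^{W(s)/\alpha}=b_1e^{\lambda_1s}+b_2e^{\lambda_2s}$ with $b_1,b_2>0$ and
$\lambda_1<\lambda_2$. The conditions at $0$ and $1$ read
$b_1+b_2=b_1e^{\lambda_1}+b_2e^{\lambda_2}=1$, and they force $\lambda_2>0$. So $W$
has the stated form, with $x=b_2$ and $y=b_2e^{\lambda_2}$.

\emph{Sign of $\Phi-W$.} The function
$\Delta(z)\triangleq\psi(z)-(c+kz-z^2/\alpha)$ is convex. The difference
$\varepsilon\triangleq u-v=(\Phi-W)'$ satisfies
$\varepsilon'=\Delta(u)+\chi\varepsilon$, where $\chi=k-(u+v)/\alpha$. Let
$\tilde\varepsilon(s)\triangleq\varepsilon(s)\exp(-\int_t^s\chi)$. Then
$\tilde\varepsilon$ has the sign of $\varepsilon$, its derivative has the sign of
$\Delta(u)$, and $\tilde\varepsilon(t)=0$.

By \eqref{eq:match}, $\tilde\varepsilon$ vanishes at some $t_+\in(t,1)$. By
Rolle's theorem, $\Delta(u)$ vanishes at some $\sigma_+\in(t,t_+)$. If $t>0$, we
find in the same way a zero $t_-\in(0,t)$ of $\tilde\varepsilon$ and a zero
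$\sigma_-\in(t_-,t)$ of $\Delta(u)$. If $t=0$, we take $t_-=\sigma_-=0$, which is
a zero of both functions since $c=\psi(0)$.

As $\Delta$ is convex and $u$ is increasing, $\Delta(u)\le0$ on
$[\sigma_-,\sigma_+]$ and $\Delta(u)\ge0$ elsewhere. So $\tilde\varepsilon$ is
nonincreasing on $[\sigma_-,\sigma_+]$ and nondecreasing on either side of this
interval. Since it vanishes at $t_-$, $t$ and $t_+$, we get
\[
\varepsilon\le0\ \text{ on }(-\infty,t_-]\cup[t,t_+],\qquad
\varepsilon\ge0\ \text{ on }[t_-,t]\cup[t_+,\infty).
\]
Its primitive $\Phi-W$ vanishes at $0$, $t$ and $1$, where
$0\le t_-\le t<t_+<1$. Hence $\Phi-W$ is nonpositive on $[0,1]$ and nonnegative
elsewhere.
\end{proof}

\section{Application to optimal values under posterior sampling}\label{sec:app}

A posterior sampling algorithm draws a model from independent DP posteriors and
solves the resulting decision problem. The sampled optimal value is a maximum
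over a set of decisions that is often exponentially large. We show that its
fluctuations do not depend on the size of this set. All probabilities below are
posterior probabilities.

Consider first an episodic Markov decision process with a finite state space
$\Omega$, finitely many actions, a finite horizon and a fixed initial state. The
return of an episode is a known function of the trajectory, with values in
$[0,1]$. Transitions depend on the stage, so the model $\mu\in\cX$ has one
coordinate $\mu_j$ for each triple $j=(\text{stage},\text{state},\text{action})$.
The coordinates have independent posteriors $\DP(\alpha_j\nu_j)$, where
$\alpha_j$ is the number of visits to $j$ plus the prior mass. Let $V^\pi(\mu)$
be the expected return of a policy $\pi$, and let $V^*=\max_\pi V^\pi$.

\begin{proposition}\label{prop:mdp}
Let $M$ be a median of $V^*(X)$, and let $\bar\alpha\triangleq\alpha c_\alpha$, so
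that $\bar\alpha\ge\max(\alpha-1,\alpha/2)$. Then
\[
\P(V^*(X)\ge y)\le\tfrac12e^{-\bar\alpha\,\kl(M,y)}\quad(M<y\le1),\qquad
\P(V^*(X)\le y)\le\tfrac12e^{-\bar\alpha\,\kl(M,y)}\quad(0\le y<M).
\]
\end{proposition}

\begin{proof}
Each triple is visited at most once in an episode. The chain rule for the laws of
the trajectory, followed by data processing, gives for every policy $\pi$
\[
\alpha\,\kl\big(V^\pi(\mu),V^\pi(\mu')\big)\le\alpha\sum_j\KL(\mu_j\|\mu_j')
\le C_1(\mu,\mu').
\]
Let $A=\{V^*\le M\}$, $\mu\in A$ and $V^*(\mu')\ge y>M$. A policy $\pi$ that is
optimal for $\mu'$ satisfies $V^\pi(\mu)\le M<y\le V^\pi(\mu')$, so
$C_1(\mu,\mu')\ge\alpha\kl(M,y)$. Thus $\{V^*\ge y\}$ is disjoint from
$A^{C_1,r}$ for every $r<\alpha\kl(M,y)$, and Corollary~\ref{cor:exponent} gives
the first bound. For the second, take $A=\{V^*\ge M\}$ and a policy that is
optimal for $\mu$.
\end{proof}

The exponent does not involve the number of states, the number of actions or the
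horizon, except through the median $M$. By \eqref{eq:slope}, the constant
$\bar\alpha$ cannot be increased, even for problems with one stage, one action and
two outcomes.

Consider next the semi-bandit setting of \cite{source}, with base arms
$j\in\{1,\dots,m\}$ and an action set $\mathcal A$ of nonempty subsets of arms.
Let arm $j$ have a Borel reward function $f_j:\Omega\to[0,1]$ and a posterior of
scale $\alpha_j>1$. Combinatorial Thompson Sampling computes
$Z(X)=\max_{I\in\mathcal A}\sum_{j\in I}\int f_j\,dX_j$. The inequalities of
Pinsker and Cauchy--Schwarz give
\[
|Z(\mu)-Z(\mu')|^2\le\tfrac12\sigma^2C^-(\mu,\mu'),\qquad
\sigma^2\triangleq\max_{I\in\mathcal A}\sum_{j\in I}\frac1{\alpha_j-1}.
\]
Let $M$ be a median of $Z(X)$. Theorem~\ref{th:conc}, applied to $\{Z\le M\}$ and
to $\{Z\ge M\}$, yields
\[
\P\big(|Z(X)-M|>\epsilon\big)\le e^{-2\epsilon^2/\sigma^2},\qquad\epsilon>0 .
\]
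No union bound over $\mathcal A$ is needed. In both examples the bounds control
fluctuations only. The position of the median does depend on the decision
problem.

\section{Conclusion}\label{sec:ccl}

We determined the isoperimetric profile of a Dirichlet process with non-atomic
base distribution, for KL neighborhoods and for R\'enyi neighborhoods of every
order in $(0,1)$. The same profile is a lower bound for arbitrary base
distributions and for finite products. We also showed that the large deviation
exponent governs the divergence from any event of probability at least $1/2$,
once each scale is reduced by one. Three questions remain open: the description
of all extremal sets, the exact profile when the base distribution has atoms, and
the smallest constant that can replace $1$ in the weights $(\alpha_j-1)_+$.

\end{document}
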